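# Towards Instance-optimal Certification of the Worst-case Robustness of Large Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing gives provable guarantees for the safety detectors of large language models. The knapsack certificate of Chen et al. (2026) is the best bound that follows from one number, the smoothed score of the clean prompt, but other queries can prove much more. Here, we give a single certifier that competes with every other certifier on every base model. Fix any smoothing kernel and any finite set $\mathcal B$ of adversarial inputs. If some sound black-box method proves a worst-case score of $\tau+\varepsilon$ with $n$ queries, even a method designed for that particular model, then ours proves $\tau$ with $O(n\varepsilon^{-1}\log|\mathcal B|)$ queries at constant confidence. We also show that the factor $\varepsilon^{-1}\log|\mathcal B|$ cannot be improved. For example, against $d$-token suffixes under the absorbing or uniform kernel, there is a family of detectors that we certify with a number of queries nearly linear in the vocabulary size $|\mathcal V|$, while every non-adaptive certifier needs $|\mathcal V|^d/3$.

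## 1 Introduction

Large language models (LLMs) can be driven to produce harmful content by a short optimized suffix (Zou et al., 2023). A defense that survives known attacks may fail against new ones, so provable guarantees are valuable. Randomized smoothing (Cohen et al., 2019; Lee et al., 2019) supplies them without opening the model. One replaces a safety detector $f$ by its average $g(x)=\mathbb E_{z\sim p(\cdot|x)}[f(z)]$, and certifies that $g$ stays above a threshold $\tau$ on the set $\mathcal B$ of inputs that the attacker can reach.

Chen et al. (2026) showed that the best certificate based on the clean score $p_A=g(x)$ is the value of a knapsack problem. This tightness is relative to the single number $p_A$, and the bound can be far from the truth. When tokens are masked with probability $\beta$, it never exceeds $\beta^d$ at radius $d$, even for a detector that makes no errors. They suggest adding constraints from further reference inputs. This raises two questions: which queries should be made for a given detector, and how many are needed?

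In this work, we answer both questions up to a tight factor. Our benchmark is the cheapest sound certifier *for the detector at hand*. It may query anywhere, adapt to the answers, and be designed with full knowledge of $f$. We first bound its cost from below by a covering program whose constraints are knapsack problems. We then give an algorithm that comes close to this bound without knowing $f$. It places a bet on each adversarial input and concentrates its samples on the inputs whose bets have paid least.

This guarantee is stronger than convergence to the true worst-case score, and stronger than a sample size that is optimal for the hardest detector. A certifier can have both properties and still spend $\Omega(|\mathcal V|^d)$ queries on detectors that need only $O(d|\mathcal V|)$, as Section 5.2 shows.

Our contributions are as follows. **First**, we strengthen tightness given $p_A$ to optimality against all black-box certifiers, on every base model, with overhead $O(\varepsilon^{-1}\log|\mathcal B|)$ (Theorem 4.1). **Second**, we prove that this overhead is optimal up to a constant (Theorem 4.5). **Third**, for the two token kernels, we prove an exponential separation from all non-adaptive certifiers (Theorem 5.2). The guarantees concern queries to the model. Computation between queries is expensive, and Proposition 5.3 gives evidence that this is unavoidable.

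## 2 Background and Preliminaries

**The knapsack certificate.** Write $P_u(z)=p(z|u)$ and $\langle a,b\rangle=\sum_z a(z)b(z)$. Given $p_A$, Chen et al. (2026) bound $g(u)$ from below by
$$\min\big\{\langle f',P_u\rangle:\ 0\le f'\le1,\ \langle f',P_x\rangle=p_A\big\}.$$
Their Theorem 4.4 solves this fractional knapsack greedily, following the likelihood-ratio construction of Lee et al. (2019). Restricting $f'$ to binary values gives a 0-1 knapsack. Delattre et al. (2026) extend the bound to joint text and image perturbations, again starting from $p_A$.

**Token kernels.** Both kernels act on positions independently and keep a token with probability $1-\beta$. Otherwise, the *absorbing kernel* writes a mask symbol outside $\mathcal V$, and the *uniform kernel* writes a uniformly random different token. For the absorbing kernel, the knapsack value at distance $d$ is $\max\{0,p_A-1+\beta^d\}$ (Chen et al., 2026, Theorem 5.2).

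**Certificates with more information.** Mohapatra et al. (2020) add derivatives of $g$. Li et al. (2022) add a second sampling distribution, and recover the exact radius when its support is a decision region of $f$. Ettedgui et al. (2022) approach the exact certificate with a number of distributions exponential in the dimension. Voráček (2024) gives optimal procedures for estimating $p_A$. These works do not compare their cost with that of the best certifier for a given model.

**Instance optimality.** Comparing an algorithm on each input with the best correct algorithm for that input goes back to Fagin et al. (2003); see Grossman et al. (2020) for query algorithms. Our benchmark is a form of randomized certificate complexity (Aaronson, 2008). Appendix A lists the earlier techniques that we use.

## 3 Lower Bounding Certification Cost via Knapsack Covers

In this section, we define the benchmark and relate it to a covering program.

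### 3.1 Formulation of Black-box Certification

Fix a finite sample space $\mathcal Z$, a finite set $\mathcal B$ of adversarial inputs, and a known distribution $P_u$ on $\mathcal Z$ for each $u\in\mathcal B$. For a base model $f:\mathcal Z\to[0,1]$, let
$$g(u)=\langle f,P_u\rangle,\qquad p_{adv}(f)=\min_{u\in\mathcal B}g(u).$$
For $\ell_0$ attacks of radius $d$ on $N$ tokens, $\log|\mathcal B|=O(d\log(N|\mathcal V|))$. We consider two kinds of access to $f$.

**Stochastic oracle.** A query at $z$ returns a fresh random bit with mean $f(z)$. This models a detector placed after a randomized purifier.

**Exact oracle.** A query at $z$ returns $f(z)$. On binary $f$, the two oracles give the same answers.

**Definition 3.1.** A *certifier* is a randomized algorithm that queries $f$ adaptively and then accepts or abstains. Running forever counts as abstaining. It is *$(t,\delta)$-sound* if it accepts with probability at most $\delta$ whenever $p_{adv}(f)<t$. We let $\mathrm{OPT}_t(f)$ be the infimum of the expected number of queries on $f$, over all $(t,1/3)$-sound certifiers that accept $f$ with probability at least $2/3$.

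The infimum is taken separately for each $f$. A competitor must be sound on all models, but it only has to succeed on one.

### 3.2 Knapsack Covers

**Definition 3.2** (Knapsack Cover). Fix $f$ and a level $t>0$. A *cut* at $u\in\mathcal B$ is a function $h$ on $\mathcal Z$ such that
$$\langle f(1-h),P_u\rangle<t.$$
It takes values in $[0,1]$ for the stochastic oracle, and in $\{0,1\}$ for the exact oracle. A function $\pi:\mathcal Z\to[0,\infty)$ is a *$t$-cover* if $\langle\pi,h\rangle\ge1$ for every cut at every $u$. The *cover number* $\kappa_t(f)$ is the least mass $\sum_z\pi(z)$ of a $t$-cover, or $\infty$ if there is none.

Intuitively, a cut lowers $f$ until some attack succeeds, and a cover allocates enough queries to notice every cut. For fixed $\pi$ and $u$, finding the cheapest cut is a knapsack problem. Item $z$ has weight $f(z)P_u(z)$ and cost $\pi(z)$, and more than $g(u)-t$ weight must be removed. The two oracles give the fractional and 0-1 versions. Compared with Section 2, the clean distribution is replaced by a measure $\pi$ that we are free to choose.

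The set of covers is closed, so a finite minimum is attained. Since $h\equiv1$ is a cut, $\kappa_t(f)\ge1$. If $p_{adv}(f)>t$, then $\sum_uP_u/(p_{adv}(f)-t)$ is a cover, so $\kappa_t(f)$ is finite.

**Proposition 3.3.** (Proof in Appendix B.) For either oracle, $\kappa_t(f)\le3\,\mathrm{OPT}_t(f)$. If the oracle is exact or $f$ is binary, then also $\mathrm{OPT}_t(f)\le2\kappa_t(f)$.

This adapts the known equivalence between randomized and fractional certificate complexity (Aaronson, 2008; Gilmer et al., 2016). It does not yet give a usable certifier, because the optimal cover depends on the unknown $f$.

## 4 Upper Bounding Certification Cost via Adaptive Sampling

We now show that a certifier can exploit a small cover without being told what it is.

### 4.1 Certified Robustness on Arbitrary $f$

Each adversarial input $u$ has a wealth $W_u$, which cannot grow in expectation if $g(u)<\tau$. Every round samples from a mixture of the distributions $P_u$ that favors inputs with low wealth.

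---

**Algorithm 1: Adaptive Cover Certifier**

**Input:** threshold $\tau$, slack $\varepsilon$ and error probability $\delta$, all in $(0,1)$; budget $n\ge1$.

Set $\lambda=\frac1{16n}$, $m=\lceil 67n/\varepsilon\rceil$, $T=\lceil\log_2(|\mathcal B|/\delta^2)\rceil$, and $W_u=1$ for all $u$. Repeat $T$ times:

1. Set $w_u=W_u^{-1}/\sum_{v}W_v^{-1}$ and $q=\sum_uw_uP_u$.
2. Set $H=\emptyset$ for the stochastic oracle, and $H=\{z:q(z)\ge\lambda\varepsilon/2\}$ for the exact oracle. Query all of $H$, and set $a_u=\sum_{z\in H}f(z)P_u(z)$.
3. Draw $z_1,\dots,z_m$ independently from $q$ and query them, obtaining $y_1,\dots,y_m$.
4. For every $u$, compute
$$E_u=e^{-m\lambda(\tau-a_u)}\prod_{i:\,z_i\notin H}\Big(1+\lambda y_i\frac{P_u(z_i)}{q(z_i)}\Big),$$
and update $W_u\leftarrow W_u(1+E_u)/2$.

**Return:** accept if $\min_uW_u\ge1/\delta$, and abstain otherwise.

---

**Theorem 4.1.** (Proof in Appendix C.) For every kernel, every finite $\mathcal B$, and either oracle, Algorithm 1 is $(\tau,\delta)$-sound and makes at most
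$$\frac{100\,n}{\varepsilon}\Big\lceil\log_2\frac{|\mathcal B|}{\delta^2}\Big\rceil$$
queries. It accepts, with probability at least $1-\delta$, every $f$ with $\kappa_{\tau+\varepsilon}(f)\le n$. In particular, this holds for every $f$ with $\mathrm{OPT}_{\tau+\varepsilon}(f)\le n/3$.

Intuitively, the bet on $u$ discounts the point $z$ by the fraction
$$h_u(z)=\frac{\lambda P_u(z)}{q(z)+\lambda P_u(z)},\tag{1}$$
with $0/0=0$. This fraction is large where $q$ undersamples $P_u$. The key step is to treat $h_u$ as a candidate cut. Because $q$ is the mixture, the $w$-average of $h_u(z)$ is at most $\lambda$ at *every* point $z$. Hence an unknown cover of mass $n$ gives $h_u$ a small cost for most $u$, wherever that cover lies. Such an $h_u$ cannot be a cut, so the discounted score stays above the threshold and the bet wins. Staking only half of the wealth protects the remaining inputs until their turn comes.

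### 4.2 Unknown Budgets and Zero Slack

**Corollary 4.2.** (Proof in Appendix C.4.) There is a $(\tau,\delta)$-sound certifier that takes no budget as input and has the following property. For every $f$ with $\kappa=\kappa_{\tau+\varepsilon}(f)<\infty$, with probability at least $1-\delta$ it accepts within
$$\frac{400\,\kappa}{\varepsilon}\Big\lceil\log_2\frac{|\mathcal B|(3+\log_2\kappa)^4}{\delta^2}\Big\rceil$$
queries.

This applies to every $f$ with $p_{adv}(f)>\tau+\varepsilon$, so the slack is the only remaining gap to the true worst case. For the stochastic oracle, the slack can be removed at a quadratic cost.

**Corollary 4.3.** (Proof in Appendix C.4.) For the stochastic oracle, there is a $(\tau,\delta)$-sound certifier that makes at most $400n^2\tau^{-1}\lceil\log_2(|\mathcal B|/\delta^2)\rceil$ queries and accepts every $f$ with $\kappa_\tau(f)\le n$ with probability at least $1-\delta$.

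**Remark 4.4.** For the stochastic oracle, the proof of Theorem 4.1 also applies to continuous kernels, with densities, finite measures $\pi$, and integrals in place of sums. An infinite $\mathcal B$ can be replaced by a finite subset that is an $\varepsilon$-net in total variation. Running the algorithm on the net with threshold $\tau+\varepsilon$ is sound at level $\tau$ and competes at level $\tau+2\varepsilon$.

### 4.3 Tightness of the Overhead

At constant $\delta$, Theorem 4.1 pays a factor $O(\varepsilon^{-1}\log|\mathcal B|)$ for not knowing $f$. Both parts of this factor are necessary, and they must be multiplied.

**Theorem 4.5.** (Proof in Appendix D.) Let $0<\varepsilon\le\tau\le1/2$ and $\varepsilon\le1/32$. Let $\ell\ge1$ and $1\le k\le2^\ell$ be integers, with $k\ge\tau/\varepsilon$ if the oracle is stochastic. There are a kernel, a set $\mathcal B$ with $|\mathcal B|\le2^{10\ell}$, and a family $\mathcal G$ of binary base models such that:

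1. Every $f\in\mathcal G$ has $\kappa_{\tau+\varepsilon}(f)\le17k$, and hence $\mathrm{OPT}_{\tau+\varepsilon}(f)\le34k$.
2. If a $(\tau,1/3)$-sound certifier makes at most $Q$ queries and accepts every $f\in\mathcal G$ with probability at least $2/3$, then $Q\ge k\ell/(1024\,\varepsilon)$.

With $n=17k$, this gives $Q=\Omega(n\varepsilon^{-1}\log|\mathcal B|)$, matching Theorem 4.1 up to an absolute constant.

## 5 Case Studies

In this section, we first show that earlier certificates correspond to particular covers. We then study the absorbing and uniform kernels.

### 5.1 Relation to Previous Certificates

**Proposition 5.1.** Let $Q_1,\dots,Q_k$ be distributions on $\mathcal Z$ and let $\gamma>0$. Suppose that $p_{adv}(f')\ge t$ for every base model $f'$ satisfying $|\langle f'-f,Q_j\rangle|\le\gamma$ for all $j$. Then $\kappa_t(f)\le k/\gamma$. For binary $f$ and the exact oracle, it suffices to assume this for binary $f'$.

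*Proof.* If $h$ is a cut, then $f'=f(1-h)$ has $p_{adv}(f')<t$. Thus $\langle h,Q_j\rangle\ge\langle fh,Q_j\rangle>\gamma$ for some $j$. Therefore $\gamma^{-1}\sum_jQ_j$ is a cover. ∎

Taking $k=1$ and $Q_1=P_x$ gives the fractional and 0-1 knapsack certificates with estimation tolerance $\gamma$. Taking $k=2$ gives double sampling (Li et al., 2022). Taking $Q_j=P_{x_j}$ gives the linear and integer programs proposed by Chen et al. (2026). Algorithm 1 therefore competes with the *best* choice of references for each $f$, without searching for them.

### 5.2 Certified Robustness on Absorbing and Uniform Kernels

Consider a suffix of $d\ge2$ tokens that is smoothed and fully controlled by the attacker, so that $\mathcal B=\mathcal V^d$ with $|\mathcal V|\ge2$. For $v\in\mathcal V^d$, define
$$f_v(z)=\mathbb I\{z=v\ \text{ or }\ z_i\ne v_i\text{ for all }i\}.$$
This detector is correct except on partial copies of one hidden suffix $v$. Call a certifier *non-adaptive* if it draws its list of queries before seeing any answer. It may still stop early.

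**Theorem 5.2.** (Proof in Appendix E.1.) Use either token kernel with $0<\beta\le1/4$, and either oracle. Let $\tau=\beta^{d-1}/3$ and $\varepsilon=\tau/2$.

1. For every $v$, $\kappa_{\tau+\varepsilon}(f_v)\le3d|\mathcal V|$. Hence Algorithm 1 certifies every $f_v$, with probability at least $1-\delta$, using
$$O\big(d\,|\mathcal V|\,\beta^{1-d}\,(d\log|\mathcal V|+\log(1/\delta))\big)$$
queries.
2. A non-adaptive $(\tau,1/3)$-sound certifier that accepts every $f_v$ with probability at least $2/3$ needs a list of at least $|\mathcal V|^d/3$ queries.

The second part covers Monte Carlo knapsack certificates and multi-constraint certificates with references fixed in advance. It also covers importance sampling from any fixed distribution, however carefully optimized. Under the absorbing kernel, the knapsack fails even with exact information. If the clean suffix differs from $v$ everywhere, then $p_A=1$, yet the knapsack value is $\beta^d<\tau$.

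### 5.3 Limits on Running Time

With the stochastic oracle, Algorithm 1 uses $O(|\mathcal B|)$ arithmetic operations and kernel evaluations per query. For suffixes, this is $O(|\mathcal V|^d)$. An exponent linear in $d$ appears necessary for any certifier with the same guarantee.

**Proposition 5.3.** (Proof in Appendix E.2.) Take the absorbing kernel with $\beta=1/4$ and $\mathcal B=\mathcal V^d$. Suppose that a certifier has the soundness and acceptance guarantees of Theorem 4.1 for $\delta=1/3$, and runs in time $F(d)(n/\varepsilon)^{O(1)}|\mathcal V|^{o(d)}$ for a computable $F$. Then $d$-Clique on $|\mathcal V|$ vertices has a bounded-error algorithm running in time $F'(d)|\mathcal V|^{o(d)}$ for a computable $F'$.

By the reduction of Chen, Huang, Kanj and Xia (2006), such an algorithm would refute the randomized exponential time hypothesis.

**A cheaper variant.** For $\ell_0$ attacks on $N$ tokens under the absorbing kernel, let $x^S$ be the prompt with a set $S$ of $d$ positions masked. If $u$ differs from $x$ only inside $S$, then $P_u\ge\beta^dP_{x^S}$. When $\tau,\varepsilon<\beta^d$, we may therefore run Algorithm 1 on the $\binom Nd$ prompts $x^S$, with threshold $\tau/\beta^d$ and slack $\varepsilon/\beta^d$. This remains sound and removes the factor $|\mathcal V|^d$ from the running time. At constant $\delta$, its overhead is $O(\beta^d\varepsilon^{-1}d\log N)$, but it competes only with certifiers for this smaller problem.

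## 6 Conclusion and Future Work

### 6.1 Conclusion

We studied the cost of certifying a given smoothed detector. A knapsack covering program bounds the cost of every sound black-box method from below. One adaptive certifier meets this bound on all base models, up to an overhead that is optimal for general kernels. On both token kernels, its adaptivity can save a number of queries exponential in the suffix length.

### 6.2 Future Extensions

The hard kernel in Theorem 4.5 is artificial, so the optimal overhead for each token kernel remains open. It would also be useful to identify classes of detectors for which the mixture $q$ can be maintained without listing $\mathcal B$.

## Appendix A: Additional Related Work

**Ingredients of the algorithm.** Sampling from a mixture of target distributions is classical (Veach and Guibas, 1995). The product $E_u$ is a test by betting (Waudby-Smith and Ramdas, 2024). Such tests were used with importance weights by Karampatziakis et al. (2021), and $\log E_u$ is a logarithmically smoothed estimator in the sense of Sakhi et al. (2024). The discount in (1) has the form used in implicit exploration (Neu, 2015). Reweighting toward unsatisfied constraints follows Clarkson (1995) and boosting (Freund and Schapire, 1997). What we add is the use of this discount as a cut against an arbitrary competitor, which yields Theorem 4.1.

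**Instance-dependent bounds.** Chen, Pacchiano and Paschalidis (2025) evaluate many policies from one optimized mixture. Their bound depends on the overlap of the target distributions, whereas ours also adapts to $f$. Garivier and Kaufmann (2016) obtain instance optimality in bandits as $\delta\to0$ by sampling every arm. Here the arms would be the points of $\mathcal Z$, and our bound does not depend on their number.

**Certificates and queries.** Bounds of the form "certificate size times the logarithm of the class size" appear in exact learning (Hegedüs, 1995). Gavinsky et al. (2017) give quadratic relations between randomized query and certificate measures. Both take a maximum over inputs, while Theorem 4.1 holds for each input separately.

## Appendix B: Proof of Proposition 3.3

**Lower bound.** Take a $(t,1/3)$-sound certifier that accepts $f$ with probability at least $2/3$, using finitely many queries in expectation. Let $\pi(z)$ be its expected number of queries at $z$ when run on $f$. Let $h$ be a cut and set $f'=f(1-h)$, so that $p_{adv}(f')<t$.

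Run the certifier on $f$ and on $f'$ with the same coins. At each query $z$, draw an independent flag $b\sim\mathrm{Bernoulli}(h(z))$. If the answer from $f$ is $y$, let the answer from $f'$ be $y(1-b)$. This has the correct law for both oracles, since $h$ is binary in the exact case.

The runs agree unless a flag equals one during the run on $f$. The expected number of such flags is $\langle\pi,h\rangle$. The acceptance probabilities differ by at least $1/3$, so $\langle\pi,h\rangle\ge1/3$. Hence $3\pi$ is a cover.

**Upper bound.** Let $\pi$ be an optimal cover. Query each $z$ an independent $\mathrm{Poisson}(2\pi(z))$ number of times, and accept if every answer equals $f(z)$. When the oracle is exact or $f$ is binary, this always accepts $f$, using $2\kappa_t(f)$ queries in expectation.

Suppose the true model is $f'$ with $p_{adv}(f')<t$. Let $h(z)$ be the probability that its answer at $z$ differs from $f(z)$. In both cases $f(1-h)\le f'$, and $h$ is binary for the exact oracle. Thus $h$ is a cut. The number of mismatches is Poisson with mean $2\langle\pi,h\rangle\ge2$, so the acceptance probability is at most $e^{-2}<1/3$. ∎

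## Appendix C: Proofs for the Adaptive Certifier

Fix one round and condition on all earlier rounds. Then $w$, $q$, $H$, $a_u$, and the functions $h_u$ in (1) are fixed. All weights are positive, so $q(z)>0$ whenever some $P_u(z)>0$. Define the discounted score
$$\tilde g_u=a_u+\sum_{z\notin H}f(z)P_u(z)(1-h_u(z)).$$

### C.1 Moments of One Bet

**Lemma C.1.** For every $u$,
$$\mathbb E[E_u]\le e^{m\lambda(g(u)-\tau)},\qquad \mathbb E[E_u^{-1}]\le e^{-m\lambda(\tilde g_u-\tau)}.$$

*Proof.* Let $X=1+\lambda y\,\mathbb I\{z\notin H\}P_u(z)/q(z)$, where $z\sim q$ and $y$ is the answer at $z$. For both oracles, $y\in[0,1]$ and $\mathbb E[y\mid z]=f(z)$. Therefore
$$\mathbb E[X]=1+\lambda(g(u)-a_u)\le e^{\lambda(g(u)-a_u)}.$$
For $r\ge0$ and $y\in[0,1]$, convexity in $y$ gives $(1+ry)^{-1}\le1-yr/(1+r)$. With $r=\lambda P_u(z)/q(z)$, we have $r/(1+r)=h_u(z)$. Also $qh_u=\lambda P_u(1-h_u)$. Hence
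$$\mathbb E[X^{-1}]\le1-\sum_{z\notin H}q(z)f(z)h_u(z)=1-\lambda(\tilde g_u-a_u)\le e^{-\lambda(\tilde g_u-a_u)}.$$
Finally, $E_u$ is $e^{-m\lambda(\tau-a_u)}$ times a product of $m$ independent copies of $X$. Both claims follow. ∎

### C.2 Most Bets Are Favorable

Let $\pi$ be a $(\tau+\varepsilon)$-cover of $f$ with mass at most $n$. It is used only in the analysis. Call $u$ *good* in this round if $\langle\pi,h_u\rangle<1/2$.

**Lemma C.2.** The inputs that are not good have total weight at most $1/8$ under $w$. Every good $u$ satisfies $\tilde g_u\ge\tau+\varepsilon/2$.

*Proof.* If $q(z)>0$, then
$$\sum_uw_uh_u(z)\le\lambda\sum_u\frac{w_uP_u(z)}{q(z)}=\lambda.$$
If $q(z)=0$, the left side is zero. Thus $\sum_uw_u\langle\pi,h_u\rangle\le\lambda n=1/16$, and Markov's inequality gives the first claim.

**Stochastic oracle.** For a good $u$, the function $h_u$ costs less than one, so it is not a cut. Since $H=\emptyset$, this says $\tilde g_u\ge\tau+\varepsilon$.

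**Exact oracle.** Cuts are now binary, so we must round $h_u$. Write $\mu=fP_u$, and split $\mathcal Z\setminus H$ into
$$L_1=\{z\notin H:P_u(z)>\varepsilon/2\},\qquad L_0=\{z\notin H:P_u(z)\le\varepsilon/2\}.$$
On $L_1$ we have $\lambda P_u>\lambda\varepsilon/2>q$, so $h_u>1/2$.

On $L_0$, consider the fractional knapsack that maximizes $\sum_{L_0}\mu h$ over $0\le h\le1$, subject to $\sum_{L_0}\pi h\le\sum_{L_0}\pi h_u$. The function $h_u$ is feasible, and the greedy optimum has at most one fractional entry. That entry contributes at most $\varepsilon/2$. Dropping it leaves a set $A_0\subseteq L_0$ with
$$\pi(A_0)\le\sum_{L_0}\pi h_u,\qquad \mu(A_0)\ge\sum_{L_0}\mu h_u-\varepsilon/2.$$
Let $A=A_0\cup L_1$. Then $\pi(A)\le2\langle\pi,h_u\rangle<1$, so the indicator of $A$ is not a cut. Consequently,
$$\tau+\varepsilon\le\mu(\mathcal Z\setminus A)=a_u+\mu(L_0)-\mu(A_0)\le\tilde g_u+\varepsilon/2.\qquad∎$$

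### C.3 Proof of Theorem 4.1

**Queries.** We have $|H|\le2/(\lambda\varepsilon)=32n/\varepsilon$ and $m\le68n/\varepsilon$. Each of the $T$ rounds therefore uses at most $100n/\varepsilon$ queries.

**Soundness.** Suppose $g(u)<\tau$ for some $u$, and fix that $u$. By Lemma C.1, $(1+E_u)/2$ has conditional mean at most one in every round. The final wealth thus satisfies $\mathbb E[W_u]\le1$. Acceptance requires $W_u\ge1/\delta$, which has probability at most $\delta$.

**Acceptance.** Suppose $\kappa_{\tau+\varepsilon}(f)\le n$, and consider the potential $\Phi=\sum_uW_u^{-1}$. One round changes it to
$$\Phi'=\Phi\sum_uw_u\frac{2}{1+E_u}.$$
For a good $u$, Lemmas C.1 and C.2 give
$$\mathbb E\Big[\frac2{1+E_u}\Big]\le2\,\mathbb E[E_u^{-1}]\le2e^{-m\lambda\varepsilon/2}\le2e^{-67/32}<\frac14.$$
For any other $u$, the fraction is at most $2$, and these inputs have total weight at most $1/8$. Hence the conditional mean of $\Phi'$ is at most $(\frac14+\frac28)\Phi=\Phi/2$.

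After $T$ rounds, $\mathbb E[\Phi]\le|\mathcal B|2^{-T}\le\delta^2$. If the algorithm abstains, then some $W_u<1/\delta$, so $\Phi>\delta$. By Markov's inequality, this has probability at most $\delta$. The last claim of the theorem follows from Proposition 3.3. ∎

### C.4 Proofs of Corollaries 4.2 and 4.3

**Corollary 4.2.** For $j=0,1,\dots$, run Algorithm 1 with budget $2^j$ and error probability $\delta_j=\delta/((j+1)(j+2))$. Stop at the first acceptance. The errors sum to $\delta$, which gives soundness.

The run with $J=\lceil\log_2\kappa\rceil$ accepts with probability at least $1-\delta$. The budgets up to that run sum to less than $4\kappa$. Moreover, $\delta_j\ge\delta/(3+\log_2\kappa)^2$ for $j\le J$. Summing the query bounds proves the claim. ∎

**Corollary 4.3.** Let $\pi$ be a $\tau$-cover of mass at most $n$, and set $\eta=1/(2n)$. If $h$ is a cut at level $\tau(1+\eta)$, then $h'=(h+\eta)/(1+\eta)$ is a cut at level $\tau$, because $1-h'=(1-h)/(1+\eta)$. Thus
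$$1\le\langle\pi,h'\rangle\le\langle\pi,h\rangle+\eta n=\langle\pi,h\rangle+1/2.$$
So $2\pi$ is a $\tau(1+\eta)$-cover. Apply Theorem 4.1 with budget $2n$ and slack $\tau/(2n)$. ∎

## Appendix D: Proof of Theorem 4.5

**Step 1: Construct the kernel.** Let $D=100\ell$ and $R=\lfloor1/(32\varepsilon)\rfloor\ge1/(64\varepsilon)$. Choose $e_1,\dots,e_D\in\mathbb F_2^{9\ell}$ so that any $\ell$ of them are linearly independent. The greedy Gilbert–Varshamov construction does this. Each new vector must avoid the sums of fewer than $\ell$ earlier ones, and there are at most $\sum_{i\le\ell}\binom Di\le(100e)^\ell<2^{9\ell}$ such sums. For uniform $a\in\mathbb F_2^{9\ell}$, any $\ell$ of the bits $c_i(a)=e_i\cdot a$ are then independent and uniform.

Set
$$\mathcal B=[k]\times\mathbb F_2^{9\ell},\qquad \mathcal Z=\{\star\}\cup\big([k]\times[D]\times[R]\times\{0,1\}\big).$$
For $u=(j,a)$, let $P_u(\star)=\tau-\varepsilon$. Spread the remaining mass equally over the points $(j,i,r,c_i(a))$ with $i\in[D]$ and $r\in[R]$. Each receives mass $\rho\ge1/(2DR)$.

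**Step 2: Construct the base models.** For each *block* $(j,i)$, choose a row $\sigma_{ji}\in[R]$ and a bit $b_{ji}$. Let $f=1$ at $\star$ and at the $kD$ *marked points* $(j,i,\sigma_{ji},b_{ji})$, and let $f=0$ elsewhere. Let $\mathcal G$ consist of the models for which, for every $(j,a)$, we have $b_{ji}=c_i(a)$ for at least $D/4$ indices $i$.

Under the *null law*, all rows and bits are independent and uniform. Hoeffding's inequality and a union bound give
$$\Pr[f\notin\mathcal G]\le2^{10\ell}e^{-D/8}<0.01.$$

**Step 3: Bound the cover number.** Fix $f\in\mathcal G$ and $u$. Let $I$ be the set of marked points in the support of $P_u$, and let $s=\rho|I|$. Then $s\ge1/(8R)\ge4\varepsilon$ and $g(u)=\tau-\varepsilon+s$. A cut at level $\tau+\varepsilon$ must satisfy
$$(\tau-\varepsilon)h(\star)+\rho\sum_{z\in I}h(z)>s-2\varepsilon\ge s/2.$$
One of the two terms exceeds $s/4$. So either $h(\star)>\varepsilon/\tau$, or $\sum_{z\in I}h(z)>D/16$.

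Put $\pi=16/D$ on every marked point. Put $\pi(\star)=\tau/\varepsilon$ for the stochastic oracle, and $\pi(\star)=1$ for the exact oracle, where $h(\star)>0$ forces $h(\star)=1$. This is a cover of mass at most $17k$. Proposition 3.3 completes part 1.

**Step 4: A certifier must find many marked rows.** A query $(j,i,r,\cdot)$ *probes* row $r$ of block $(j,i)$, and *opens* the block if $r=\sigma_{ji}$. The answers do not depend on $b_{ji}$ until the block is opened. Let $N_j$ be the number of opened blocks with first index $j$.

Define *alternative $j$* by modifying the null law as follows: draw a uniform $a$ and set $b_{ji}=1-c_i(a)$ for all $i$. Then $g(j,a)=\tau-\varepsilon<\tau$, so the certifier accepts with probability at most $1/3$.

Fix the certifier's coins, all rows, and all bits with first index different from $j$. The run is then a decision tree that reads $b_{ji}$ only on opening block $(j,i)$. A path that reads at most $\ell$ of these bits has the same probability under both laws. Hence
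$$\Pr_{\rm null}[\text{accept and }N_j\le\ell]\le1/3.$$
Under the null law, the certifier accepts with probability at least $0.99\cdot\frac23=0.66$. Therefore $\Pr_{\rm null}[N_j>\ell]\ge1/4$ for every $j$, and $\mathbb E_{\rm null}\sum_jN_j\ge k\ell/4$.

**Step 5: Marked rows are expensive to find.** Under the null law, given the history, the marked row of an unopened block is uniform among its unprobed rows. While fewer than $R/2$ rows have been probed, a query opens the block with probability at most $2/R$. At most $2Q/R$ blocks ever have $R/2$ or more probed rows. Thus $\mathbb E_{\rm null}\sum_jN_j\le4Q/R$. Together with Step 4, this gives
$$Q\ge\frac{k\ell R}{16}\ge\frac{k\ell}{1024\,\varepsilon}.\qquad∎$$

## Appendix E: Proofs for Token Kernels

### E.1 Proof of Theorem 5.2

**Part 1.** Let $t=\tau+\varepsilon=\beta^{d-1}/2$ and $s=(1-\beta)\beta^{d-1}$, so that $s\ge3t/2$.

For each position $j$, define a distribution $\xi_j$ on symbols. It is the point mass at the mask for the absorbing kernel, and uniform on $\mathcal V\setminus\{v_j\}$ for the uniform kernel. Whatever the input token, the output law at position $j$ is at least $\beta\xi_j$ pointwise. For the uniform kernel, this holds because every token has probability at least $\beta/(|\mathcal V|-1)$.

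For $a\in\mathcal V\setminus\{v_i\}$, let $\nu_{i,a}$ be the product distribution with token $a$ at position $i$ and law $\xi_j$ at each $j\ne i$. The model $f_v$ equals one on its support. If $u\ne v$, choose $i$ with $u_i\ne v_i$. Then
$$f_vP_u\ge s\,\nu_{i,u_i}.$$
If $u=v$, let $\nu_0$ be the point mass at $v$. Then $f_vP_v\ge(1-\beta)^d\nu_0\ge s\,\nu_0$.

Thus each $f_vP_u$ dominates $s\nu$ for some $\nu$ in a list of $1+d(|\mathcal V|-1)\le d|\mathcal V|$ distributions. A cut at $u$ satisfies $s(1-\langle\nu,h\rangle)<t\le2s/3$, so $\langle\nu,h\rangle>1/3$. Three times the sum of the list is therefore a cover. Theorem 4.1 gives the query bound.

**Part 2.** Let $f_v'$ agree with $f_v$ except that $f_v'(v)=0$. Under either kernel,
$$\langle f_v',P_v\rangle=\beta^d\le\beta^{d-1}/4<\tau.$$
The certifier therefore accepts $f_v'$ with probability at most $1/3$, and $f_v$ with probability at least $2/3$. The two runs agree unless $v$ is on its list. So every $v$ is listed with probability at least $1/3$. The law of the list does not depend on $v$, and summing over $v$ gives an expected length of at least $|\mathcal V|^d/3$. ∎

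### E.2 Proof of Proposition 5.3

Take a graph on $\mathcal V$ without loops, and let $d\ge2$. Set $f(z)=1$ exactly when $z$ has two unmasked positions and their tokens are not adjacent. With $s=(1-\beta)^2\beta^{d-2}$,
$$g(u)=s\cdot\#\{i<j:\ u_i\text{ and }u_j\text{ are not adjacent}\}.$$
If the graph has a $d$-clique, then $p_{adv}(f)=0$.

Otherwise, every $u$ has a string $z$ with two unmasked positions and $f(z)P_u(z)=s$. A cut at level $s/2$ must have $h(z)>1/2$. Putting $\pi=2$ on all strings with two unmasked positions gives $\kappa_{s/2}(f)\le d^2|\mathcal V|^2$.

Run the certifier with $\tau=\varepsilon=s/4$ and $n=d^2|\mathcal V|^2$, answering its queries from the graph. It accepts with probability at most $1/3$ if there is a clique, and at least $2/3$ otherwise. Since $n/\varepsilon=2^{O(d)}|\mathcal V|^2$, the running time is as claimed. ∎

## Appendix F: Limitations

**The overhead can be large.** The factor $1/\varepsilon$ is substantial at the very small thresholds used for LLM detectors. At an equal query budget, the knapsack may then certify a model that Algorithm 1 does not. Running both, each with error probability $\delta/2$, gives a sound certifier that accepts whenever either does.

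**The scope is black-box and theoretical.** The benchmark excludes methods that rely on structural assumptions about $f$, such as a Lipschitz bound. We report no experiments, and we do not claim that the full algorithm is practical at current vocabulary sizes.
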